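# A Phase Transition in the Data Efficiency of Uncertainty Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Mussmann and Liang showed that a two-stage form of uncertainty sampling saves labels in inverse proportion to the limiting error, provided the logistic model is correct near its decision boundary. We determine what happens when the model is refit after every query and may be wrong. The outcome is governed by a number $\kappa$, the smallest ratio of the true to the fitted slope of the log-odds across the boundary. If $\kappa>1/2$, the excess error after $n$ labels has order $1/n$, and we find its limit law. If $\kappa<1/2$, uncertainty sampling can be worse than random sampling by a power of $n$, even when both converge to the Bayes classifier and its error is arbitrarily small. We find the exact exponent as a function of the seed size. Small seeds restore the $1/n$ rate, because the norm of the weights then tunes itself to the root of an explicit equation.

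## 1 Introduction

Uncertainty sampling (Lewis & Gale, 1994) saves most of the labels on some datasets and loses to random sampling on others. Mussmann & Liang (2018a) traced much of this variation to the limiting error $\mathrm{Err}$ and proved a data efficiency of order $1/\mathrm{Err}$. Their theorem concerns an algorithm that fits the model twice. It also assumes that the model is correct on average on every hyperplane near the limiting boundary (their Assumption 5).

In practice the model is refit repeatedly and is misspecified. When does uncertainty sampling help in that case? We answer this in the setting where data efficiency is a meaningful comparison, namely when active and passive learning share a limiting classifier. The answer depends on the slope ratio $\kappa$ and on the number $m$ of random seed labels.

- **A threshold.** For $\kappa>1/2$ and $m\gg\log n$, the inverse-error law acquires an explicit factor, equal to $2\kappa-1$ in the isotropic case.
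- **A polynomial loss.** For $\kappa<1/2$, the ratio of active to passive excess error grows like $(n/m)^{1-2\kappa}$, peaks near $m$, and then decays at a second explicit rate. With $m=\sqrt n$, the excess error is $n^{-1/2-\kappa+o(1)}$, against $1/n$ for random sampling.
- **Self-tuning.** For $m\ll\log n$, the rate is $1/n$ on both sides of the threshold, with an exact limit law.

All three effects come from the norm of the weights. The norm has no effect on the zero-one loss, and the two-stage analysis can discard it. In the sequential algorithm it sets the step size.

## 2 Setup

### 2.1 Logistic Regression

Inputs $x\in\mathbb R^{d+1}$ may include a bias coordinate, and labels are $y\in\{-1,1\}$. Let $\sigma(z)=1/(1+e^{-z})$. After $t$ labels, the estimate $w_t$ minimizes
$$L_t(w)=-\sum_{j\le t}\log\sigma(y_j\,w\cdot x_j).$$
Let $w^*$ minimize the population logistic loss $L$. Let $\mathrm{Err}$ be the zero-one error of $w^*$, and $\mathrm{Err}+\Delta_n$ that of $w_n$.

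### 2.2 Uncertainty Sampling

We use the streaming form of Mussmann & Liang (2018b), with a vanishing acceptance band. There is no forced exploration, regularization or reweighting.

> **Algorithm 1.** Label $m$ random points and compute $w_m$. For $t=m+1,\dots,n$:
> 1. Read an i.i.d. unlabeled stream until a point $x_t$ satisfies $|w_{t-1}\cdot x_t|\le t^{-2}$.
> 2. Query $y_t$ and compute $w_t$ from all $t$ labels.

If a step is undefined, the output is arbitrary. This has vanishing probability in all our results.

### 2.3 Data Efficiency

Under the assumptions below, $n\Delta_n$ has a limit law for random sampling. If it also has one for Algorithm 1, the *data efficiency* DE is the passive mean divided by the active mean. If instead $n\Delta_n=n^{e+o_P(1)}$ with $0<e<1$, random sampling reaches the same error with $n^{1-e+o(1)}$ labels, and we say that the data efficiency is $n^{-e+o(1)}$.

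### 2.4 Data Efficiency Dependence on a Noisy Subgroup

Let $x$ consist of $x_1\sim\mathrm{Uniform}[-1,1]$ and the two indicators of an independent group $g\in\{1,2\}$. Suppose that
$$\Pr[y=1\mid x]=\sigma(\alpha_gx_1),\qquad 0<\alpha_1<\alpha_2 .$$
The model lacks only the interaction between $g$ and $x_1$. By symmetry, $w^*=(\alpha,0,0)$, and $\alpha$ ranges over $(\alpha_1,\alpha_2)$ as the group proportions vary. So $w^*$ is the Bayes classifier, and $\mathrm{Err}\le(\log2)/\alpha_1$.

Here $\kappa=\alpha_1/\alpha$. Every $\kappa\in(0,1)$ therefore occurs with arbitrarily small error. The polynomial loss begins when one group's slope is less than half the pooled slope.

## 3 Theoretical Analysis

### 3.1 Sketch of Main Result

Describe $w_t$ by its scale $r_t$ relative to $w^*$ and by the displacement $\delta_t$ of its boundary. At a fixed scale $r$, a query moves $\delta$ by about $-K\delta/(rt)$ plus noise, where the matrix $K$ has smallest eigenvalue $\kappa$. Such a recursion converges at rate $t^{-1/2}$ if $r<2\kappa$, and only at rate $t^{-\kappa/r}$ if $r>2\kappa$.

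Queries on the boundary say almost nothing about $r$, so the seed holds $r$ near 1. This gives the threshold $\kappa=1/2$.

The only new information about $r$ comes from the scatter $\Gamma$ of past boundaries, which competes with the seed once $\Gamma\approx m$. In the stable case, $\Gamma$ grows like $\log t$. In the unstable case it grows like $(t/m)^{1-2\kappa}$, and eventually pulls $r$ below $2\kappa$ in a short burst.

### 3.2 Notation

Choose linear coordinates $x=(z,u)$ with $z=w^*\cdot x$ and $u\in\mathbb R^d$. Write $w=r(1,\delta)$, so $w^*$ has $r=1$ and $\delta=0$. Let $Z(\delta)$ be the zero-one error, and let $p_0$ be the density of $z$ at 0. The Fisher information along $w^*$ and its integral are
$$\mathcal I(\lambda)=\mathbb E[z^2\sigma'(\lambda z)],\qquad J(r)=\int_r^1\mathcal I(\lambda)\,d\lambda=\mathbb E[z(\sigma(z)-\sigma(rz))].$$

### 3.3 Assumptions

**Assumption 1 (Seed size).** $m\to\infty$ and $n/m\to\infty$.

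**Assumption 2 (Regularity).** The input is bounded, and $w^*\ne0$ exists. The measures $\Pr[x\in\cdot\,,\,y=\pm1]$ have densities $p_\pm(z,u)$ with respect to $dz\,\nu(du)$ for some finite measure $\nu$. For $z$ near 0, these densities and their first two derivatives in $z$ are uniformly bounded.

**Assumption 3 (Non-degeneracy).** $p_0>0$, and $\mathbb E[xx^\top]$ and $\mathbb E[uu^\top\mid z=0]$ are nonsingular.

**Assumption 4 (Local optimum).** $\nabla Z(0)=0$ and $\nabla^2Z(0)\succ0$.

Assumption 4 is the non-degenerate form of Assumption 6 of Mussmann & Liang (2018a). We drop their Assumption 5 and their calibration assumption.

The algorithm is equivariant under linear maps. We may therefore arrange that $\mathbb E[uu^\top\mid z=0]=I$ and
$$K:=\frac2{p_0}\nabla^2Z(0)=\mathrm{diag}(\kappa_1,\dots,\kappa_d),\qquad \kappa:=\kappa_1\le\dots\le\kappa_d .$$
If $z=0$ is the Bayes boundary, then $K=\mathbb E[k(u)uu^\top\mid z=0]$, where $k(u)$ is the derivative in $z$ of the true log-odds. A well-specified model has $K=I$.

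### 3.4 Proofs

The lemmas are proved in the appendix.

#### 3.4.1 Reduction to a System in Logarithmic Time

Put $\tau=t/m$ and $s=\log\tau$. Let
$$r_-=\tfrac12\min(\kappa,1),\qquad r_+=2\max(\kappa_d,1),\qquad c_0=\kappa/(8r_+).$$
Let $T$ be the first $t\ge m$ at which $w_t$ fails to exist with $r_-\le r_t\le r_+$ and $|\delta_t|\le m^{-1/4}\tau^{-c_0}$.

For $m<j\le T$, let $\xi_j=y_ju_j-\mathbb E[y_ju_j\mid\mathcal F_{j-1}]$, where $\mathcal F_j$ is the history through label $j$. After $T$, let the $\xi_j$ be independent uniform sign vectors. Set $M_t=\sum_{m<j\le t}\xi_j$.

Extend $r_t$, $\delta_t$ and $M_t$ to real $t$ as step functions, and set $A_t=\int_m^t\delta_{t'}\,dt'$. As functions of $s$, define
$$N=\frac{M_t}{\sqrt t},\quad X=\frac{A_t}{\sqrt t},\quad Y=\sqrt t\,\delta_t,\quad D=Y-X,\quad \Gamma_i=\int_0^sY_i^2\,ds'-X_i^2,$$
and let $\Gamma=\sum_i\Gamma_i$. Then $X(0)=0$, $\Gamma(0)=0$, and
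$$X'=X/2+D,\qquad \Gamma_i'=D_i^2. \tag{1}$$

**Lemma 3.1.** For every $\epsilon>0$ and all large $m$, there is an event $\Omega$ of probability at least $1-\epsilon$ on which the following holds. For all $m\le t\le T$, the estimate $w_t$ exists and
$$rD=2N-KX+O(e^{-c_0s}), \tag{2}$$
$$4mJ(r)+\sum_i(\kappa_i-r)\Gamma_i=O((m+s)^{3/5}), \tag{3}$$
$$\Gamma+|X|^2+|Y|^2\le C\min\{e^{(1-4c_0)s},\,m+s\}. \tag{4}$$
Also $r\in[r_-/2,2r_+]$ for these $t$, and $|N|\le C(1+s)^{1/10}$ for all $s$. The constants depend only on $\epsilon$ and the distribution.

#### 3.4.2 Dynamics of the Scale

For a constant $\lambda\in(0,2\kappa)$, let $X^\lambda$ and $Y^\lambda$ solve (1) and (2) with $r\equiv\lambda$ and no error term. Put
$$v_i(\lambda)=\frac4{\lambda(2\kappa_i-\lambda)}.$$

**Lemma 3.2.** As $m,s\to\infty$, $Y^\lambda(s)\Rightarrow\mathcal N(0,\mathrm{diag}(v_i(\lambda)))$. As $m\to\infty$, uniformly in $s\ge0$,
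$$\int_0^s(Y_i^\lambda)^2=v_i(\lambda)s+o_P(m+s),\qquad \int_0^sN_i^2=s+o_P(m+s).$$

Two values of the scale play a special role. The *long-run scale* $r_\infty$ is the root in $[\kappa,2\kappa)$ of
$$\sum_{i=1}^d\frac{\kappa_i}{2\kappa_i-r}=d. \tag{5}$$
The left side is increasing, is at most $d$ at $r=\kappa$, and diverges at $2\kappa$. So this root exists and is unique.

For $\kappa<1/2$, the *post-burst scale* $r_\dagger$ is the root in $(\kappa,2\kappa)$ of
$$\int_r^1\big[2\lambda(r-\kappa)-r^2\big]\,\mathcal I(\lambda)\,d\lambda=0. \tag{6}$$
In this case, define the positive exponents
$$a=1-2\kappa,\qquad b=2\kappa/r_\dagger-1.$$

**Lemma 3.3.** Let $\kappa<1/2$. Then (6) has exactly one root in $(\kappa,2\kappa)$, and the following hold.

1. If $s\to\infty$ with $s\le\frac12\log m$, then $|Y(s)|^2=e^{(a+o_P(1))s}$.
2. There is a random time $s_\dagger=(1/a+1/b+o_P(1))\log m$ such that, uniformly on $[\frac12\log m,s_\dagger]$,
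$$\log|Y(s)|^2=\min\{as,\ \log m-b(s-a^{-1}\log m)\}+o_P(\log m).$$
3. We have $r(s_\dagger)\to r_\dagger$ in probability, and $|X(s_\dagger)|\le2\log m$ with probability tending to 1.

**Lemma 3.4.** Let $(s_1,r_0)=(0,1)$ if $\kappa>1/2$, and $(s_1,r_0)=(s_\dagger,r_\dagger)$ if $\kappa<1/2$. With probability tending to 1, $T=\infty$ and $r$ stays in a fixed compact subinterval of $(0,2\kappa)$ after time $s_1$. Moreover, in probability,

1. $\sup_{[s_1,s]}|r-r_0|\to0$ if $s/m\to0$;
2. $\sup_{[s/2,s]}|r-r_\infty|\to0$ if $s/m\to\infty$.

#### 3.4.3 Results

For independent standard Gaussians $g_1,\dots,g_d$, let $\mathcal L(\lambda)$ be the law of
$$p_0\sum_{i=1}^d\frac{\kappa_i}{\lambda(2\kappa_i-\lambda)}\,g_i^2 .$$

**Theorem 3.1.** Under Assumptions 1–4, Algorithm 1 has the following learning curve.

**(a) Above the threshold.** If $\kappa>1/2$ and $m/\log n\to\infty$, then $n\Delta_n\Rightarrow\mathcal L(1)$.

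**(b) Below the threshold.** Suppose $\kappa<1/2$, $m/\log n\to\infty$, and $\log(n/m)/\log m\to\omega\in[0,\infty]$. Then
$$\begin{aligned}
n\Delta_n&=(n/m)^{a+o_P(1)} &&\text{if }\omega\le1/a,\\
n\Delta_n&=m^{1-b(\omega-1/a)+o_P(1)} &&\text{if }1/a<\omega<1/a+1/b,\\
n\Delta_n&\Rightarrow\mathcal L(r_\dagger) &&\text{if }\omega>1/a+1/b.
\end{aligned}$$

**(c) At the threshold.** If $\kappa=1/2$ has multiplicity $k$ and $m\ge n^\rho$ for some $\rho>0$, then $n\Delta_n/\log(n/m)\Rightarrow(p_0/2)\chi_k^2$.

**(d) Small seeds.** If $\kappa\ne1/2$ and $m/\log n\to0$, then $w_n\to r_\infty w^*$ in probability and $n\Delta_n\Rightarrow\mathcal L(r_\infty)$. This law has mean $p_0d/r_\infty$.

For random sampling, $\sqrt n\,\delta_n\Rightarrow\mathcal N(0,S)$, where $S$ is the $u$-block of the sandwich covariance (van der Vaart, 1998, Theorem 5.23). Its limit law has mean $p_0\,\mathrm{tr}(KS)/4$. So whenever the active limit is $\mathcal L(\lambda)$,
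$$\mathrm{DE}=\frac{\mathrm{tr}(KS)}{4\,\mathrm{tr}K}\times\left(\sum_i\frac{\kappa_i}{\mathrm{tr}K}\cdot\frac1{\lambda(2\kappa_i-\lambda)}\right)^{-1}. \tag{7}$$

The first factor is the inverse-error term. For well-specified, factorized, symmetric data, it equals $1/(4\mathbb E\sigma'(z))$, which Mussmann & Liang (2018a) place between $1/(4\mathrm{Err})$ and $1/(2\mathrm{Err})$. The second factor is the effect of misspecification at the boundary. It equals 1 when $K=I$, and $2\kappa-1$ in case (a) when $K=\kappa I$.

In case (d), $p_0/r_\infty$ is the limiting density at zero of the fitted logit $w_n\cdot x$. Thus the mean of the limit law is exactly what it would be if the fitted model were true.

**Theorem 3.2.** For every $\mathrm{Err}\in(0,1/2)$ and $\kappa\in(0,1/2)$, there is a distribution with these values that satisfies Assumptions 2–4, is calibrated, has independent symmetric features, and has Bayes classifier $w^*$. On it, with $m=\lceil\sqrt n\rceil$, the data efficiency is $n^{-(1/2-\kappa)+o(1)}$.

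Moreover, a seed schedule satisfying Assumption 1 gives $\Delta_n=O_P(1/n)$ for every distribution satisfying Assumptions 2–4 with $\kappa\ne1/2$ if and only if $m=n^{o(1)}$.

In this example $\Delta_n\ge0$ always, so the polynomial lower bound also holds for the expected excess error.

## 4 Discussion and Related Work

The closest work is by Mussmann & Liang. Their first paper (2018a) supplies the question and the inverse-error law. Their second (2018b) shows that refitting acts as preconditioned stochastic gradient descent on the zero-one loss, which is the idea behind (8) below. It proves convergence to stationary points of a smoothed loss and recommends large seeds to avoid poor local minima. Theorem 3.2 shows that large seeds carry a cost of their own.

The threshold $1/2$ for a Robbins–Monro recursion with a fixed gain constant is classical (Chung, 1954; Sacks, 1958; Major & Révész, 1973). In one dimension, Lai & Robbins (1979, 1981) related that recursion to least squares and estimated its slope from the logarithmically growing scatter of the design. Wu (1985) and Ying & Wu (1997) studied maximum likelihood versions. Our reduction follows this viewpoint. The new part is the feedback between the scale and a multidimensional boundary, which produces the burst and equations (5) and (6).

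Earlier explanations of failure involve convergence to a worse classifier (Dasgupta & Hsu, 2008) or high dimension (Tifrea et al., 2023). The loss found here occurs with two features and a Bayes-optimal limit.

Positive results cover gradient updates (Raj & Bach, 2022; Liu & Li, 2023), reweighted fits (Bach, 2007), and designed queries in well-specified models (Chaudhuri et al., 2015; Mussmann & Dasgupta, 2022). Hanneke (2025) obtains an inverse-error gain in the minimax sense for every concept class, using a different algorithm. To our knowledge, none of these gives the learning curve of refitted uncertainty sampling under misspecification.

Our analysis has several limits. It assumes abundant unlabeled data and does not cover a small pool that becomes depleted near the boundary. It concerns limits in law and in probability, and does not prove convergence of expectations. It gives no limit law when $m\asymp\log n$, when $\omega=1/a+1/b$, or when $\kappa=1/2$ with a subpolynomial seed. Finally, case (d) needs $n$ exponentially large in $m$, whereas the loss in case (b) begins as soon as $n/m$ is large.

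## A Appendix

We first fix the failure probability in Lemma 3.1, then any other small parameters, and then let $m\to\infty$. Positive constants $c,C$ may change between lines but never depend on $m$ or $t$.

### A.1 The Reduction (Lemma 3.1)

Write $\theta_j=\delta_{j-1}$. Unless indicated otherwise, sums run over $m<j\le t$. Put
$$Q=\sum|\theta_j|^2,\quad P=\sum|\theta_j|^3,\quad V=Q+t|\delta_t|^2,\quad \ell=(1+s)^{1/10}.$$
Then $A_t=\sum\theta_j$ and $V=\Gamma+|X|^2+|Y|^2$. We treat integer $t$, since the interpolation errors are smaller than the errors claimed.

**Moments of a query.** Differentiation gives
$$\nabla Z(\delta)=-\int u\,(p_+-p_-)(-\delta\cdot u,u)\,\nu(du).$$
For $j\le T$, the query satisfies $z_j=-\theta_j\cdot u_j+O(j^{-2})$. Averaging the densities over this band gives
$$\begin{aligned}
\mathbb E[y_ju_j\mid\mathcal F_{j-1}]&=-\tfrac12K\theta_j+O(|\theta_j|^2+j^{-2}),\\
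\mathbb E[u_ju_j^\top\mid\mathcal F_{j-1}]&=I+O(|\theta_j|+j^{-2}).
\end{aligned}\tag{8}$$

**The event $\Omega$.** Let $\Xi_j=u_ju_j^\top-\mathbb E[u_ju_j^\top\mid\mathcal F_{j-1}]$. After $T$, set $\Xi_j$ and $\theta_j$ to zero. For a large constant $R$, let $\Omega$ be the event that

1. $\nabla^2L_m\succeq cmI$ and $|\nabla L_m-m\nabla L|\le R\sqrt m$ on $\mathcal W=\{|w|\le4r_+\}$;
2. $M_t$ and $\sum\Xi_j$ have norm at most $R\sqrt t\,\ell$ for all $t$;
3. $\sum\theta_j\cdot\xi_j$, $\sum\Xi_j\theta_j$ and $\sum\theta_j^\top\Xi_j\theta_j$ have norm at most $R(1+Q)^{3/5}$ for all $t$.

Item 1 holds with probability close to 1 by the law of large numbers and the Donsker property of Lipschitz parametric classes (van der Vaart, 1998, Example 19.7). For item 2, apply the maximal Azuma inequality on $t\le2^km$. The failure probability is at most $C\sum_{k\ge1}e^{-cR^2k^{1/5}}$. For item 3, apply Doob's inequality on the predictable ranges $Q\le2^k$. The failure probability is at most $CR^{-2}\sum_k2^{-k/5}$.

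Work on $\Omega$. Item 1 gives $|w_m-w^*|\le C/\sqrt m$. For $m<t\le T$, the loss $L_t$ is $cm$-strongly convex on $\mathcal W$ and $|\nabla L_t(w_{t-1})|\le C$. So $w_t$ exists and $|w_t-w_{t-1}|\le C/m$. In particular, $r_t\in[r_-/2,2r_+]$ and $|\delta_t|\le2m^{-1/4}$, including at $t=T$.

**The likelihood equations.** Drop the subscript $t$. By (8) and items 2 and 3,
$$\begin{aligned}
\textstyle\sum y_ju_j&=M-\tfrac12KA+O(1+Q),\\
\textstyle\sum u_ju_j^\top&=tI+O\big(m+\sqrt t(\ell+\sqrt Q)\big),\\
\textstyle\sum u_ju_j^\top\theta_j&=A+O(1+Q),\\
\textstyle\sum y_j\,\theta_j\cdot u_j&=-\tfrac12\textstyle\sum\theta_j^\top K\theta_j+O\big((1+Q)^{3/5}+P\big),\\
\textstyle\sum(\theta_j\cdot u_j)^2&=Q+O\big((1+Q)^{3/5}+P\big).
\end{aligned}\tag{9}$$

The estimate solves $\sum_{j=1}^t(y_j-\tanh(w\cdot x_j/2))x_j=0$. The seed contributes $2mJ(r)+O(\sqrt m+m|\delta|)$ to the $z$-component, and $O(\sqrt m+m|\delta|+m|r-1|)$ to the $u$-component. For a query,
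$$\tanh(w\cdot x_j/2)=\tfrac r2(\delta-\theta_j)\cdot u_j+O(|\delta|^3+|\theta_j|^3+j^{-2}).$$
The $z$-component therefore gives
$$4mJ(r)+\sum\theta_j^\top K\theta_j-rQ+rA\cdot\delta=O\big(\sqrt m+(m+V)|\delta|+(1+Q)^{3/5}+P\big). \tag{10}$$
Since $|A\cdot\delta|\le V$ and $|J(r)|\ge c|r-1|$, this implies $m|r-1|\le C(\sqrt m+m|\delta|+V)$. Substituting into the $u$-component gives
$$r(t\delta-A)=2M-KA+O(\sqrt m+\ell^2+m|\delta|+V). \tag{11}$$

**The first bound in (4).** Fix a large constant $\tau_0$. For $t\le\tau_0m$, strong convexity gives
$$m|\delta_t|\le C|\nabla L_t(w^*)|\le C\Big(\sqrt m+\sum|\theta_j|\Big).$$
Gronwall's inequality yields $|\delta_t|\le Cm^{-1/2}$ in this range.

For $t\ge\tau_0m$, the definition of $T$ gives $Q\le C\sqrt m\,\tau^{1-2c_0}$. The same bound holds for $|M|+\ell^2$. Also $m|\delta|+t|\delta|^2\le(\tau_0^{-1}+o(1))\,t|\delta|$. The constant in (11) does not depend on $\tau_0$, so for large $\tau_0$,
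$$|t\delta-(I-K/r)A|\le c_0|A|+C\sqrt m\,\tau^{1-2c_0}.$$
Since $A_{t+1}=A_t+\delta_t$ and $\kappa/r\ge4c_0$,
$$|A_{t+1}|\le\Big(1+\frac{1-3c_0}t\Big)|A_t|+\frac{C\sqrt m\,\tau^{1-2c_0}}t .$$
Hence $|A_t|\le C\sqrt m\,\tau^{1-2c_0}$. It follows that
$$|\delta_t|\le Cm^{-1/2}\tau^{-2c_0},\qquad V\le C\tau^{1-4c_0}. \tag{12}$$

**The second bound in (4).** We use the determinant argument of Lai & Wei (1982). Let $\Lambda_t=mI+\sum x_jx_j^\top$, so that $\nabla^2L_t\succeq c\Lambda_t$ on $\mathcal W$. Let $G_t=L_t(0)-L_t(w_t)$.

At $w_{t-1}$, the new point has loss $\log2+O(t^{-2})$, and $\nabla L_t(w_{t-1})$ is a bounded multiple of $x_t$. Strong convexity gives
$$G_t-G_{t-1}\le Cx_t^\top\Lambda_t^{-1}x_t+Ct^{-2}\le C\log\frac{\det\Lambda_t}{\det\Lambda_{t-1}}+Ct^{-2}.$$
Thus $G_t\le C(m+s)$. Strong convexity also gives $G_t\ge c\sum(w_t\cdot x_j)^2$. Expanding with (9),
$$C(m+s)\ge\sum((\delta-\theta_j)\cdot u_j)^2=\Gamma+|D|^2+o(m+s+V).$$
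By (11) and $V/t=o(1)$, we have $|X|^2\le C|D|^2+o(m+s+V)$. Since $V=\Gamma+|X|^2+|X+D|^2$, it follows that $V\le C(m+s)$.

**Equations (2) and (3).** The geometric mean of the two bounds on $V$ is at most $C\sqrt t\,\tau^{-c_0}$. Dividing (11) by $\sqrt t$ gives (2).

By (12) and $V\le C(m+s)$, we have $(m+V)|\delta|\le C\sqrt m$. Summing over unit intervals of $s$ also gives $P\le C\sqrt m$. Finally, (2) implies
$$rA\cdot\delta=rX\cdot(X+D)=r|X|^2-X^\top KX+O(\ell|X|).$$
Substitution into (10) gives (3). ∎

### A.2 Two Consequences of the Reduction

Let $\bar r(s)$ be the value of $r$ at which the left side of (3) vanishes. That expression is strictly decreasing in $r$, so $\bar r$ is unique and lies in $[2r_-,r_+/2]$. On $\Omega$,
$$|r-\bar r|\le\frac{C(m+s)^{3/5}}{m+\Gamma},\qquad \bar r'=\frac{\sum_i(\kappa_i-\bar r)D_i^2}{4m\mathcal I(\bar r)+\Gamma}. \tag{13}$$
By (12), $T$ can be triggered only by $r$ leaving $[r_-,r_+]$. Hence, for any fixed $c>0$ and large $m$, **$T$ is not reached while $m+\Gamma\ge c(m+s)$**. In particular, it is not reached while $s\le m$.

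Equations (1) and (2) combine to give
$$X'=(\tfrac12I-K/r)X+2N/r+O(e^{-c_0s}). \tag{14}$$

**Lemma A.1.** Let $\mathcal J\subset(0,2\kappa)$ be a compact interval and $\lambda\in\mathcal J$. On $\Omega$, suppose that $r\in\mathcal J$ and $|r-\lambda|\le\eta\le1$ throughout $[s_0,s]$, before time $T$. Then
$$|X(s)|+|Y(s)|\le C(N^*+W),\qquad |Y(s)-Y^\lambda(s)|\le C(\eta N^*+W),$$
where
$$N^*=|N(s)|+\int_{s_0}^se^{-c(s-s')}|N(s')|\,ds',\qquad W=e^{-c(s-s_0)}\big(|X(s_0)|+(1+s_0)^{1/10}\big).$$

*Proof.* The diagonal matrix in (14) is uniformly negative definite, so variation of constants gives the first bound. The difference $X-X^\lambda$ solves a stable equation with forcing $O(\eta(|X|+|N|)+e^{-c_0s})$. The bound on $N$ gives $|X^\lambda(s_0)|\le C(1+s_0)^{1/10}$. Apply variation of constants again, decreasing $c$ to absorb the double convolution, and use (2) to pass from $X$ to $Y$. ∎

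### A.3 Constant Scale (Lemma 3.2)

Between integers, $\sqrt t\,Y_i^\lambda$ is proportional to $t^{1-k}$, where $k=\kappa_i/\lambda>1/2$. At the integer $j$ it jumps by $2\xi_{j,i}/\lambda$. Therefore $Y_i^\lambda=(2/\lambda)F$, where
$$F(s)=t^{-1/2}\sum_{m<j\le t}(j/t)^{k-1}\xi_{j,i}.$$
The case $k=1$ is $N_i$.

The $\xi_j$ are bounded. By (8), their conditional covariances are $I+O(m^{-1/4}(j/m)^{-c_0})$. The weights in $F$ are at most $m^{-1/2}$, and the sum of their squares tends to $v=1/(2k-1)$. The martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1), applied to linear combinations of coordinates, gives the first claim.

Burkholder's inequality gives $\mathbb EF^4\le C$. For $s'<s$, summing conditional variances gives
$$\mathbb E[F(s)^2-v\mid\text{history up to }s']=e^{-(2k-1)(s-s')}(F(s')^2-v)+O(e^{-cs}).$$
Hence $\mathbb E\big(\int_0^s(F^2-v)\big)^2\le Cs$. Apply Chebyshev's inequality with tolerance $\epsilon s$ at the times $s=\epsilon m(1+\epsilon)^j$, $j\ge0$. The failure probabilities sum to $O_\epsilon(1/m)$. Monotonicity of $\int_0^sF^2$ extends the estimate to all $s$, with error $O(\epsilon(m+s))$. ∎

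### A.4 The Burst (Lemma 3.3)

Let $\tilde X$ collect the coordinates of $X$ with $\kappa_i=\kappa$, and let $X^\perp$ collect the rest. All times in this proof are below $m$, so $T$ is not reached on $\Omega$.

**Initial growth.** For $s\le\frac12\log m$, equations (3) and (4) give $r=1+O(m^{-2/5})$ and $|X|\le Ce^{s/2}$. Thus
$$X'=(\tfrac12I-K)X+2N+O(e^{-c_0s}),\qquad Y=(I-K)X+2N+O(1).$$
It follows that $|\tilde X|\le Ce^{as/2}$ and $|X^\perp|\le Ce^{(a/2-c)s}$.

For a lower bound, fix $s_0$ and put $t_0=me^{s_0}$. Solving the equation for $X_1$ gives, as $s\to\infty$ within this range,
$$e^{-a(s-s_0)/2}X_1(s)=X_1(s_0)+\frac2{1-\kappa}\Big(N_1(s_0)+t_0^{-1/2}\sum_{j>t_0}(j/t_0)^{\kappa-1}\xi_{j,1}\Big)+O(e^{-c_0s_0})+o(1).$$
Given the history at $t_0$, the normalized sum converges to $\mathcal N(0,1/a)$. The martingale central limit theorem applies conditionally because our bounds on increments and covariances are deterministic.

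So the main term exceeds twice the $O(e^{-c_0s_0})$ error bound in absolute value, except with probability $O(e^{-c_0s_0})+o(1)$. Taking $s_0$ large shows that $|Y|\asymp|\tilde X|\asymp e^{as/2}$ with probability arbitrarily close to 1. This proves part 1.

**A deterministic system.** Let $s_\dagger$ be the first time after $\frac12\log m$ at which $|\tilde X|=\log m$, capped at $\log^2m$. Between these two times, the forcing in (14) is $o(|\tilde X|)$.

If $X^\perp$ is present, the gap between $\kappa$ and the next eigenvalue shows that $q=|X^\perp|/|\tilde X|$ satisfies $q'\le-cq+o(1)$. Thus $q$ stays $o(1)$, and
$$D=-(\kappa/r)X+o(|X|).$$
Since $\Gamma\le Cm$, and $\Gamma\le C\sqrt m$ at the start of this interval, the coordinates in $X^\perp$ contribute $o(m)$ to $\Gamma$.

Put $\gamma=\Gamma/m$ and $h=|\tilde X|^2/m$. Define $\varrho(\gamma)\in(\kappa,1]$ by
$$4J(\varrho)=(\varrho-\kappa)\gamma .$$
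It decreases from 1 to $\kappa$ as $\gamma$ goes from 0 to $\infty$. By (3), $r=\varrho(\gamma)+o(1)$. Therefore
$$h'=(1-2\kappa/\varrho+o(1))h,\qquad \gamma'=(\kappa^2/\varrho^2+o(1))h .$$
Both variables start at $o(1)$, and $\gamma$ is increasing and bounded. Dividing the equations and integrating gives $h=H(\gamma)+o(1)$, where
$$H(\gamma)=\kappa^{-2}\int_0^\gamma\varrho(\varrho-2\kappa)\,d\gamma'.$$

The function $H$ increases until $\varrho=2\kappa$ and then decreases to $-\infty$. So it has one positive zero $\gamma_\dagger$, and $\varrho(\gamma_\dagger)\in(\kappa,2\kappa)$. Integration by parts gives
$$\kappa^2H=\varrho(\varrho-2\kappa)\gamma+8\int_\varrho^1J(\lambda)\,d\lambda=\frac4{\varrho-\kappa}\int_\varrho^1[2\lambda(\varrho-\kappa)-\varrho^2]\,\mathcal I(\lambda)\,d\lambda .$$
Hence $r_\dagger=\varrho(\gamma_\dagger)$ is the unique root of (6) in $(\kappa,2\kappa)$.

**Timing.** Fix a small $\epsilon>0$. There are three stages.

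- While $\gamma\le\epsilon$, $\log h$ grows at rate $a+O(\epsilon)$. Since $h$ is bounded, this stage ends. At its end $h=H(\epsilon)+o(1)$, so the time is $(1/a+O(\epsilon))\log m$.
- While $\epsilon\le\gamma\le\gamma_\dagger-\epsilon$, both $h$ and $\gamma'$ are bounded below. This stage lasts a bounded time.
- Afterwards, $h\ge0$ forces $\gamma\le\gamma_\dagger+o(1)$. So $r=r_\dagger+O(\epsilon)$, and $\log h$ falls at rate $b+O(\epsilon)$ until $|\tilde X|=\log m$. This happens before the cap.

Throughout, $Y=(1-\kappa/r)X+o(|X|)$ and $r\ge r_\dagger-o(1)$. Since $r_\dagger>\kappa$, we have $|Y|^2\asymp mh$. Letting $\epsilon\to0$ proves parts 2 and 3. ∎

### A.5 Slow Drift (Lemma 3.4)

Choose a compact interval $\mathcal J\subset(0,2\kappa)$ with $r_0$ and $r_\infty$ in its interior. Let
$$c_1=\tfrac12\min\Big\{1,\ \min_{\lambda\in\mathcal J}\sum_iv_i(\lambda)\Big\}.$$
Fix a small $\epsilon$, and then a much smaller $\eta$. We may assume that the estimates of Lemma 3.2 hold for every $\lambda$ in a finite $\eta$-grid of $\mathcal J$.

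Define windows by $\mu_k=m+s_k$ and $s_{k+1}=s_k+\eta\mu_k$. We prove by induction that

1. $\bar r(s_k)$ is within $\epsilon$ of the segment joining $r_0$ and $r_\infty$;
2. $m+\Gamma(s_k)\ge c_1\mu_k$;
3. $|X(s_k)|\le\mu_k^{1/4}$.

These hold at $k=1$, by Lemma 3.3 if $\kappa<1/2$. Assume them at $k$. By item 2 and (13), $T$ is not reached in the window, and $r=\bar r+o(1)$ there.

The integral of $|N|^2$ over the window is at most $C\eta\mu_k$. As long as $r\in\mathcal J$, Lemma A.1 and Young's convolution inequality give $\int|D|^2\le C\eta\mu_k$. By (13), $\bar r$ then moves by at most $C\eta$. So $r$ remains in $\mathcal J$ throughout the window, within $C\eta$ of a grid point $\lambda$.

Lemma A.1 now gives item 3 at $k+1$. It also gives, in $L^2$ of the window,
$$\|Y-Y^\lambda\|\le C\eta\sqrt{\eta\mu_k}+C\mu_k^{1/4}.$$
Since $\Gamma_i=\int Y_i^2-X_i^2$, Lemma 3.2 yields
$$\Gamma_i(s_{k+1})-\Gamma_i(s_k)=\eta\mu_k(v_i(\lambda)+O(\eta)).$$
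This proves item 2 at $k+1$.

The denominator of $\bar r'$ in (13) has order $\mu_k$, by item 2 and (4). It varies by a factor $1+O(\eta)$ within the window. Hence, for some $\beta_k\in[c,C]$,
$$\bar r(s_{k+1})-\bar r(s_k)=\eta\beta_k\big(f(\bar r(s_k))+O(\eta)\big),$$
where
$$f(\lambda)=\sum_i(\kappa_i-\lambda)v_i(\lambda)=\frac4\lambda\Big(d-\sum_i\frac{\kappa_i}{2\kappa_i-\lambda}\Big).$$
By (5), $f$ is positive below $r_\infty$ and negative above it. If $|\bar r(s_k)-r_\infty|\ge\epsilon/2$, the window moves $\bar r$ toward $r_\infty$ by an amount between $c(\epsilon)\eta$ and $C\eta$. Otherwise $\bar r$ stays within $\epsilon$ of $r_\infty$. This proves item 1 and completes the induction.

If $s/m\to0$, only the first window is used, and $\eta$ is arbitrary. This gives part 1. After a number of windows depending only on $\epsilon$, $\eta$ and the fixed constants, $\bar r$ stays within $\epsilon$ of $r_\infty$ forever. Those windows end at time $O(m)$, which gives part 2. ∎

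### A.6 The Learning Curve (Theorem 3.1)

Let $s=\log(n/m)$. A Taylor expansion of $Z$ gives
$$n\Delta_n=(1+o_P(1))\,\frac{p_0}4\,Y(s)^\top KY(s).$$
The first two cases of (b) follow from Lemma 3.3.

In (a) and the last case of (b), $s/m\to0$. Apply Lemma A.1 on $[s_1,s]$ with $\lambda=r_0$. Lemma 3.4 allows $\eta$ to be arbitrarily small, and $N^*=O_P(1)$ because $\mathbb E|N|$ is bounded. Also $W\to0$. In (a) this holds because $s_1=0$. In (b) it holds because $s-s_\dagger\ge c\log m$ and $|X(s_\dagger)|\le2\log m$. Thus $Y(s)=Y^{r_0}(s)+o_P(1)$, and Lemma 3.2 gives the law $\mathcal L(r_0)$.

In (d), $s/m\to\infty$. Use the same argument on $[s/2,s]$ with $\lambda=r_\infty$. Here (4) gives $W\le Ce^{-cs/2}\sqrt{m+s}\to0$. The value of the mean follows from (5).

In (c), $s=O(\log m)$. While $\Gamma\le\sqrt m$, equation (3) gives $r=1+O(m^{-2/5})$. Then (14) gives $|X|\le C(1+s)^2$, so $\Gamma\le C(1+s)^5$. The condition $\Gamma\le\sqrt m$ therefore holds up to time $s$. For coordinates with $\kappa_i=1/2$,
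$$X_i=2\int_0^sN_i+O(1),\qquad Y_i=\tfrac12X_i+2N_i+O(1)=2\sum_{m<j\le n}j^{-1/2}\xi_{j,i}+O(1).$$
After division by $\sqrt s$, these converge to independent $\mathcal N(0,4)$ variables. The remaining coordinates are $O(s^{1/10})$. This gives $(p_0/2)\chi_k^2$. ∎

### A.7 Calibrated Example and Seed Size (Theorem 3.2)

Let $x=(z,1,x_2)$, where $z$ and $x_2$ are independent. Give them smooth, symmetric, compactly supported densities that are positive at 0, with $\mathbb Ex_2^2=1$.

Choose a smooth, even, positive function $k$ with $\mathbb Ek(x_2)=1$ and $\mathbb E[x_2^2k(x_2)]=\kappa$. A mixture of the constant 1 and a narrow normalized bump at 0 suffices. Let $\chi$ be a smooth even cutoff with $0\le\chi\le1$ and $\chi(0)=1$. Set
$$\Pr[y=1\mid x]=\sigma(z)+(k(x_2)-1)\,\chi(z)\,(\sigma(z)-\tfrac12),$$
taking the support of $\chi$ small enough that this lies in $(0,1)$.

The added term has conditional mean zero given $z$ and is odd in $z$. It is therefore orthogonal to $x$, so $w^*=(1,0,0)$ and the model is calibrated. Since $k>0$, the Bayes label is $\mathrm{sign}(z)$. The matrix $K=\mathbb E[k(x_2)uu^\top]$ has eigenvalues $\kappa$ and 1. Finally, $\mathrm{Err}=\mathbb E\sigma(-|z|)$ takes every value in $(0,1/2)$ as the law of $z$ is rescaled.

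For $m=\lceil\sqrt n\rceil$, we have $\omega=1<1/a$. Theorem 3.1(b) gives $n\Delta_n=n^{1/2-\kappa+o_P(1)}$.

For the last claim, suppose $m=n^{o(1)}$. Then $s/\log m\to\infty$, and Lemmas 3.4 and A.1 give $|Y(s)|=O_P(1)$ whenever $\kappa\ne1/2$. Otherwise, $\log(n/m)/\log m$ has a finite limit $\omega$ along a subsequence. Choose $\kappa<1/2$ so close to $1/2$ that $\omega<1/a$. On the corresponding example, Theorem 3.1(b) gives $n\Delta_n\to\infty$ in probability along that subsequence. ∎
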